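# Dependent Side-Observations Need Losses That Compare Θ(1/Δ) Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Zhang [1] use a least-squares oracle to obtain gap-dependent and minimax regret bounds for contextual bandits that scale with the independence number of the feedback graph, instead of the number $K$ of arms. They assume that different arms have independent rewards. We determine what kind of oracle is needed without this assumption. We allow any loss, convex or not, whose terms each involve at most $r$ arms. Even under full feedback, every algorithm making polynomially many calls can be forced to incur regret $2^{-O(r)}K\log|\mathcal F|/\log K$, on instances with gap $\Theta(1/r)$ and disagreement coefficient at most 4. Conversely, $r=2\lfloor1/\Delta\rfloor+1$ restores the gap-dependent bound on undirected graphs, up to a logarithmic factor. For $\Delta\ge1/\log K$, the required number of arms per term is therefore $\Theta(1/\Delta)$. For the minimax bound, a logarithmic number is necessary and a polylogarithmic number is sufficient.

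## 1 Introduction

Side-observations let a learner evaluate arms that it did not play, and regression oracles let it search a function class that is too large to enumerate. Gong and Zhang [1] combine the two. For a class of $N$ functions and i.i.d. feedback graphs with mean independence number $\bar\alpha$, they state the regret bounds

$$
\tilde O\Big(\epsilon\Delta T+\frac{\theta^{pol}(\mathcal F,\epsilon)\,\bar\alpha\log N}{\Delta}\Big)\qquad\text{and}\qquad\tilde O\big(\sqrt{\bar\alpha T\log N}\big).\tag{1}
$$

Here $\Delta$ is the reward gap and $\theta^{pol}$ is the policy disagreement coefficient.

Their model takes the rewards of different arms to be independent. Yet side-observations often exist because one random quantity, such as a demand or a competing bid, determines the rewards of many arms. A natural response is to replace the square loss by a better one, perhaps a weighted, clipped or pairwise ranking loss. We show how far any such replacement can go. The deciding property is the *arity* of the loss, that is, the number of arms appearing together in one term.

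We make three contributions.

1. We prove that the bounds (1) do not extend to dependent rewards with any loss of constant arity, however the losses are chosen and adapted (Theorem 3.1). Regret stays linear for $\Omega(K\log N/\log K)$ rounds. Up to the factor $\log K$, this is as long as with no side-observations.
2. We show that arity $2\lfloor1/\Delta\rfloor+1$ recovers the first bound in (1) under arbitrary dependence (Theorem 3.2). This arity is optimal up to a constant factor when $\Delta\ge1/\log K$.
3. For the second bound in (1), we show that arity $\Omega(\log K)$ is necessary and that $O(\log K\log(KT))$ is sufficient.

### 1.1 Related Work

With bandit feedback, regression oracles attain regret $\tilde O(\sqrt{KT\log N})$ [2, 3]. Foster et al. [4] developed the disagreement-based bounds that [1] extends to graphs. Recent frameworks extend offline oracles to large action spaces [5] and to partial monitoring [6]. For graph feedback, Zhang et al. [7] bound regret through the square-loss regret of an online oracle, summed over the observed arms, and note that this quantity depends on the scale of the loss.

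The lower bounds for feedback graphs in [8, 9] are information-theoretic. Ours cannot be, since exponential weights over all $N$ policies exploits the graph even for adversarial rewards [8]. The closest precedents are the optimization-oracle lower bound of Hazan and Koren [10] for adversarial online learning, and the separation of reinforcement learning from regression by Golowich, Moitra and Rohatgi [11]. Our instances are i.i.d., realizable and fully observed, so neither adversarial data nor exploration causes the difficulty. We know of no earlier lower bound in terms of arity.

The proofs borrow several ideas. The lower bound uses symmetrization and duality from the polynomial method [12], along with hypercontractivity [13]. The principle that a restricted score is fooled by random codewords with the right marginals comes from mismatched decoding [14]. The randomized loss in Lemma 3.4 adapts probabilistic polynomials for OR [15]. Our algorithm combines policy covers [16], counterfactual bonuses [17], implicit exploration [18] and an oracle test for disagreement [19].

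## 2 Problem Formulation

Logarithms are natural unless a base is shown. The action set $\mathcal A$ has $K$ arms. In each round $t\le T$, a context $x_t$ and a graph $G_t$ on $\mathcal A$ are drawn independently from fixed distributions and shown to the learner. A reward vector $y_t\in[0,1]^{\mathcal A}$ is drawn from a law that depends only on $x_t$. The learner plays $a_t$ and sees $y_{t,a}$ for every out-neighbor $a$ of $a_t$. In contrast to [1], the coordinates of $y_t$ may be dependent.

**Assumption 2.1 (realizability).** Some $f^*\in\mathcal F=\{f_1,\dots,f_N\}$ satisfies $\mathbb E[y_{t,a}\mid x_t]=f^*(x_t,a)$ for all $a$.

All functions take values in $[0,1]$. Let $\pi_f(x)=\arg\max_af(x,a)$, with ties broken by index, and let $\pi^*=\pi_{f^*}$. The regret is $Reg(T)=\sum_t[f^*(x_t,\pi^*(x_t))-f^*(x_t,a_t)]$.

**Assumption 2.2 (uniform gap).** For all $x$ and all $a\ne\pi^*(x)$, we have $f^*(x,\pi^*(x))-f^*(x,a)\ge\Delta$.

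We write $\alpha(G)$ for the independence number. As in [1, 4], let $\mathcal F_\epsilon=\{f\in\mathcal F:\mathbb P(\pi_f(x)\ne\pi^*(x))\le\epsilon\}$ and

$$
\theta^{pol}(\mathcal F,\epsilon_0)=\sup_{\epsilon\ge\epsilon_0}\frac1\epsilon\,\mathbb P\big(\exists f\in\mathcal F_\epsilon:\pi_f(x)\ne\pi^*(x)\big).
$$

**Definition 2.1.** A function $\psi:[0,1]^{\mathcal A}\to\mathbb R$ has *arity $r$* if it is a finite sum of functions that each depend on at most $r$ coordinates. An *$r$-ary oracle* receives finitely many pairs $(x_i,\psi_i)$, with each $\psi_i$ of arity $r$. It returns the index and the full table of the lowest-indexed $f\in\mathcal F$ that minimizes

$$
\Lambda(f)=\sum_i\psi_i(f(x_i,\cdot)).
$$

There is no restriction on the size, continuity or convexity of the terms. Weighted least squares and per-arm log loss have arity 1. Pairwise ranking losses have arity 2, and cost-sensitive classification has arity $K$.

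The learner accesses $\mathcal F$ only through *calls*. A call is either an oracle query or a request to read $f_i$ for a chosen index $i$. Calls may be adaptive, and all other computation is free.

## 3 Instance Design and Regret Analysis

### 3.1 Instance design

At most contexts of our instance, one arm deviates from a baseline. At a few contexts, many arms deviate together. The noise leaves the learner unsure which case it is in. A loss of small arity then cannot separate the evidence from many contexts of the first kind from a coincidence at a few contexts of the second kind.

Let $r$ be a power of two. Suppose that $K\ge2^{Cr}$ for a large absolute constant $C$, and that $\log N\ge K^4$. Let $m$ be the power of two in $(K/4,K/2]$, and set

$$
D=192r,\qquad p=\frac{2^{10r}}m,\qquad L=6r\log K,\qquad T_0=\Big\lfloor\frac{\log N}{2000pL}\Big\rfloor,\qquad n=100T_0^2.
$$

**Arms.** There are $m$ *signal arms* and $D$ *top arms*. One *safe arm* always pays $5/32$, and all remaining arms always pay 0. Let $S\subset\{\pm1\}^m$ consist of the rows of a Hadamard matrix and their negatives. A uniform $s\in S$ has mean zero and identity covariance.

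**Masks.** Identify the signal and top arms with distinct elements of the field $\mathbb F_{2m}$. For $i=0,\dots,r$, let $\mu_i=\frac14+\frac i{2r}$ and fix a set $A_i\subset\mathbb F_{2m}$ of size $2m\mu_i$.

A *seed* $\xi$ consists of an index $i$ and a polynomial of degree less than $4r$ over this field. Its *mask* $W_\xi$ is the set of signal and top arms at which the polynomial takes a value in $A_i$. Given $i$, a uniform seed has membership bits that are $4r$-wise independent Bernoulli$(\mu_i)$. Let $\Xi_0$ be the set of all seeds, and let $\Xi$ be the set of those whose mask contains a top arm.

For $u\in S$ and any set $W$ of signal and top arms, define the mean vector $v(u,W)$ by

$$
v(u,W)_a=\begin{cases}\frac18+\frac1{16}u_a\mathbf 1\{a\in W\},&a\text{ is a signal arm},\\[2pt]\big(\frac14+\frac k{4D}\big)\mathbf 1\{a\in W\},&a\text{ is the $k$-th top arm}.\end{cases}
$$

The other arms keep their fixed values.

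**States.** Each context has a state, drawn from the following law $\nu_0$.

- With probability $1-p$, it is a *sparse* state $(j,\sigma)$, uniform on $[m]\times\{\pm1\}$. Its mean vector is $v(u,\{j\})$ for any $u$ with $u_j=\sigma$.
- With probability $p$, it is a *dense* state $(u,\xi)$, uniform on $S\times\Xi$. Its mean vector is $v(u,W_\xi)$.

Write $\Omega$ for the set of states and $v_\omega$ for the mean vector of $\omega$. In a sparse state, the best arm is $j$ if $\sigma=1$ and the safe arm otherwise, with gap $1/32$. In a dense state, a top arm is best, with gap at least $1/(4D)$.

**Rewards.** To *emit* $s\in S$ means to pay $(1+s_a)/8$ on each signal arm $a$ and 0 on the top arms.

- The sparse state $(j,\sigma)$ emits $s$ with probability $(1+\sigma s_j/2)/|S|$.
- The dense state $(u,\xi)$ emits $u$ or $-u$, each with probability $1/4$. Otherwise it is *revealed*: signal arm $a$ pays $(1+u_a\mathbf 1\{a\in W_\xi\})/8$, and each top arm pays twice its mean.

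In both cases the rewards lie in $[0,1]$ and have mean $v_\omega$. We tell the learner the emitted vector or the revealed state. This determines the whole reward vector.

**Function class.** Contexts are uniform on $[n]$. An assignment of states $(\omega_x)$ defines the function $f(x,\cdot)=v_{\omega_x}$. The class consists of $N$ independent draws from $P=\nu_0^{\otimes n}$, and $f^*$ is a uniformly random member.

### 3.2 Regret analysis

Put $Z=1-p/2$ and $\beta=(1-p)/(4mZ)$. After a context emits $s$, Bayes' rule gives the posterior

$$
\nu_s(j,\sigma)=\beta(2+\sigma s_j),\qquad\nu_s(\pm s,\xi)=\frac p{4Z|\Xi|},\tag{2}
$$

with no mass on other dense states. The bias $\beta\sigma s_j$ carries a constant amount of information per round. We will move this bias onto the rare dense states without changing the expectation of any loss of arity $r$.

The learner can penalize some dense states very heavily, so the move must be able to avoid any small set of them. The first lemma makes this possible.

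**Lemma 3.1 (robust interpolation).** Let $B\subset\Xi_0$ satisfy $|B|\le2^{-9r}|\Xi_0|$. There is a function $\phi:\Xi_0\to[-2^{7r},2^{7r}]$ that vanishes on $B$ and has the following property. For every polynomial $h(W)$ of degree at most $r$ in the membership bits of $W$,

$$
\sum_a\big(h(\{a\})-h(\emptyset)\big)=\frac1{|\Xi_0|}\sum_{\xi\in\Xi_0}\phi(\xi)h(W_\xi),
$$

where $a$ ranges over the signal and top arms.

**Lemma 3.2 (imitating a posterior).** Let $\rho$ be a law on $\Omega$ with $\|\rho-\nu_s\|_1\le1/(8m)$. There is a law $\rho'$ with $\mathrm{KL}(\rho'\|\nu_0)\le2pL$ such that $\mathbb E_{\rho'}\psi(v_\omega)=\mathbb E_\rho\psi(v_\omega)$ for every $\psi$ of arity $r$.

Thus, as far as the oracle can tell, a random function imitates the truth at a cost of only $2pL$ per observation. Call a product law on $\Omega^n$ *admissible* if at most $T_0$ of its factors have the form $\nu_s$, at most $50pT_0$ are point masses, and the rest equal $\nu_0$.

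**Lemma 3.3 (the truth stays hidden).** Let $N_0=\lfloor N/100\rfloor$, and draw $g_1,\dots,g_{N_0}$ independently from $P$. With probability at least $0.99$, every admissible $\nu$ and every $r$-ary query $\Lambda$ satisfy

$$
\mathbb P_{f\sim\nu}\Big(\Lambda(f)<\min_{i\le N_0}\Lambda(g_i)\Big)\le N^{-2/K^3}.
$$

These lemmas give our main result.

**Theorem 3.1.** There is an absolute constant $C$ such that the following holds for all integers $r,T\ge1$, $K\ge2^{Cr}$ and $N\ge e^{K^4}$. Consider any algorithm with an $r$-ary oracle that makes at most $N^{1/K^3}$ calls. There is a realizable instance with $K$ arms, $N$ functions, uniform gap $1/(2000r)$, and $\theta^{pol}(\mathcal F,\epsilon_0)\le4$ for all $\epsilon_0>0$, on which

$$
\mathbb E[Reg(T)]\ge\frac1{200}\min\Big\{T,\ \frac{K\log N}{2^{Cr}\log K}\Big\}.
$$

This holds for the complete feedback graph, and hence for every graph.

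For constant $r$, the length of this linear phase is optimal up to $\log K$. Indeed, least squares with no side-observations attains regret $O(\sqrt{KT\log(NT)})$ [3].

**Optimality in the arity.** The gap of order $1/r$ in Theorem 3.1 is unavoidable. With a larger gap, a loss of arity $r$ can single out the best arm.

**Lemma 3.4.** There are two families of functions $(Z_a)_{a\in\mathcal A}$ on $[0,1]^{\mathcal A}$, both satisfying $Z_{\arg\max v}(v)=1$ for every $v$, with the following properties.

1. The first family is deterministic, and each $Z_a^2$ has arity $2\lfloor1/\Delta\rfloor+1$. If $v$ has gap at least $\Delta$, then $Z_a(v)=0$ for all $a\ne\arg\max v$.
2. The second family is random, and each $Z_a^2$ has arity $O(\log K\log(KT))$. For each fixed $v$, with probability at least $1-T^{-2}$, we have $Z_a(v)=0$ for all $a\ne\arg\max v$.

Given an objective $F(\pi)=\sum_iF_i(\pi(x_i))$, set $c_i(a)=\max F_i-F_i(a)\ge0$. Query the oracle with $\psi_i=\sum_ac_i(a)Z_a^2$, and let $\mathrm{Opt}(F)$ be the greedy policy of the answer.

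Every $f$ satisfies $\Lambda(f)\ge\sum_ic_i(\pi_f(x_i))$. Equality holds for $f^*$ whenever the vanishing property holds at each $f^*(x_i,\cdot)$. In that case

$$
F(\mathrm{Opt}(F))\ge F(\pi^*).\tag{3}
$$

This is weaker than exact maximization over policies, but it is all that Algorithm 1 needs. Write $a\sim_Gb$ if $a$ and $b$ are equal or adjacent in $G$, and put $\ell=\log(5NT^2)$ and $H=1+\log T$.

**Algorithm 1.** The *gap version* uses the first family of Lemma 3.4. The *minimax version* uses one draw of the second family. Start with $\hat V\equiv0$, and run one epoch for each $\epsilon=1,\frac12,\frac14,\dots$ until round $T$.

1. Let $\hat\pi=\mathrm{Opt}(\hat V)$. In the gap version, if $3\epsilon<\epsilon_0\Delta$, play $\hat\pi$ in all remaining rounds.
2. In the minimax version, let $U$ be the whole context space and let $w=1$. In the gap version, let $w=3\theta\epsilon/\Delta$ and
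$$\pi_x=\mathrm{Opt}\big(\pi\mapsto\hat V(\pi)+2\epsilon\mathbf 1\{\pi(x)\ne\hat\pi(x)\}\big),\qquad U=\{x:\pi_x(x)\ne\hat\pi(x)\}.$$
Membership in $U$ is tested when a context arrives.
3. Set $M=\lceil100H\bar\alpha w/\epsilon\rceil$ and $\tau=\lceil100M\ell/\epsilon\rceil$. Play $\hat\pi$ for $\tau$ rounds, and let $\hat{\mathbb E}$ be the average over their pairs $(x,G)$.
4. For $j=1,\dots,M$, let $\pi_j=\mathrm{Opt}(\hat V+24\hat{\mathbb E}b_j)$, where
$$b_j(\pi)=\frac{\mathbf 1\{x\in U\}}{1+|\{i<j:\pi_i(x)\sim_G\pi(x)\}|}.$$
5. For $\tau$ further rounds, play $\hat\pi$ outside $U$ and a uniformly random $\pi_j$ inside $U$. Let $q_t(a)$ be the probability of observing arm $a$. Replace $\hat V(\pi)$ by the average over these rounds of
$$\mathbf 1\{x_t\in U\}\frac{y_{t,\pi(x_t)}\mathbf 1\{a_t\sim_{G_t}\pi(x_t)\}}{q_t(\pi(x_t))+1/M}-2\cdot\mathbf 1\{x_t\notin U,\ \pi(x_t)\ne\hat\pi(x_t)\}.$$

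**Theorem 3.2.** Suppose that Assumption 2.1 holds, that the graphs are undirected with self-loops, and that a bound $\bar\alpha\ge\mathbb E[\alpha(G)]$ is known. Algorithm 1 makes at most $3T$ calls and has the following guarantees under arbitrary dependence between arms.

1. Suppose that Assumption 2.2 holds with known $\Delta$, and that $\theta\ge\max\{1,\theta^{pol}(\mathcal F,\epsilon_0)\}$ is known. The gap version has arity $2\lfloor1/\Delta\rfloor+1$ and
$$\mathbb E[Reg(T)]\le\epsilon_0\Delta T+O(\theta\bar\alpha\ell H^2/\Delta).$$
2. The minimax version has arity $O(\log K\log(KT))$ and $\mathbb E[Reg(T)]=O(\sqrt{\bar\alpha T\ell H})$.

Substituting into the two theorems exhibits the threshold.

**Corollary 3.1.** There are constants $c,C'>0$ such that the following holds for large $K$, with $N=\lceil e^{K^4}\rceil$ and $T=\lceil K^{4.9}\rceil$. Consider full-feedback instances with gap $\Delta$ and $\theta^{pol}\le4$.

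- If $r\le c\min\{1/\Delta,\log K\}$, the worst-case regret is at least $T/200$, even with $e^K$ calls.
- If $r\ge2/\Delta+1$, then $3T$ calls attain regret $\tilde O(TK^{-0.9}/\Delta)$.
- If $r\ge C'\log^2K$, then $3T$ calls attain regret $\tilde O(TK^{-0.45})$ for every $\Delta$.

## 4 Conclusion

Independence across arms is essential to the guarantees of [1], and no loss of constant arity replaces it for all gaps. When $\Delta\ge1/\log K$, the arity needed to recover the gap-dependent bound is $\Theta(1/\Delta)$.

Three questions remain open. Without a gap, and with $T$ polynomial in $K$, we locate the required arity only between $\log K$ and $\log^2K$. Our lower bound uses classes with $\log N\ge K^4$, and smaller classes may behave differently. Finally, we bound the length of the linear phase, but we do not determine the regret of low-arity algorithms at much longer horizons.

## A Proofs

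### A.1 Notations

We use the parameters of Section 3.1 through Appendix A.5. For large $C$, the conditions $K\ge2^{Cr}$ and $\log N\ge K^4$ give $D+1\le m$ and $p\le1/2$, as well as

$$
\sqrt{\log N}\le T_0\le K\log N,\qquad\frac{66L}K\le0.004,\qquad(L+2)\log n+L\le0.01\log N.\tag{4}
$$

We also have $|S|\le K$, $|\Xi_0|\le(r+1)K^{4r}$ and $p\ge(r+1)/K$. Hence every state satisfies

$$
\nu_0(\omega)\ge K^{-4r-2}\ge e^{-L}.\tag{5}
$$

In particular, $|\Omega|\le e^L$, and every law on $\Omega$ has KL divergence at most $L$ from $\nu_0$.

### A.2 Robust interpolation

*Proof of Lemma 3.1.* Let $g(\mu)$ be the mean of $h$ under independent Bernoulli$(\mu)$ bits. It is a polynomial of degree at most $r$, and $g'(0)=\sum_a(h(\{a\})-h(\emptyset))$.

Let $\mathbb E_i$ average over the seeds with index $i$. By $4r$-wise independence, $h$, $h^2$ and $h^4$ have the same means under $\mathbb E_i$ as under independent Bernoulli$(\mu_i)$ bits.

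Interpolate $g$ at $\mu_0,\dots,\mu_r$. The derivative at 0 of the $i$-th Lagrange polynomial has absolute value at most $r(2r)^r/(i!(r-i)!)$. These bounds sum to $r(4r)^r/r!\le r(4e)^r\le2^{5r}$. Therefore

$$
|g'(0)|\le2^{5r}\max_i\mathbb E_i|h|.
$$

We now use hypercontractivity [13, Theorem 10.21]. It states that a polynomial of degree at most $r$ in independent bits, each taking both values with probability at least $\lambda$, satisfies $\|h\|_4\le(\sqrt3\,\lambda^{-1/4})^r\|h\|_2$. With $\lambda=1/4$, this gives $\|h\|_4\le6^{r/2}\|h\|_2$ under $\mathbb E_i$. Hölder's inequality $\|h\|_2^2\le\|h\|_1^{2/3}\|h\|_4^{4/3}$ then gives $\|h\|_2\le6^r\|h\|_1$.

Under $\mathbb E_i$, the set $B$ has probability at most $(r+1)2^{-9r}\le2^{-8r}$. By Cauchy–Schwarz,

$$
\mathbb E_i[|h|\mathbf 1_B]\le(6/16)^r\,\mathbb E_i|h|\le\tfrac12\mathbb E_i|h|.
$$

It follows that

$$
|g'(0)|\le2^{5r+1}\max_i\mathbb E_i[|h|\mathbf 1_{B^c}]\le\frac{2^{7r}}{|\Xi_0|}\sum_{\xi\notin B}|h(W_\xi)|.
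$$

So $g'(0)$ is a well-defined linear functional of the vector $(h(W_\xi))_{\xi\notin B}$, with norm at most $2^{7r}/|\Xi_0|$ with respect to $\ell_1$. By the Hahn–Banach theorem, it extends to all vectors with the same norm. The coefficients of the extension, multiplied by $|\Xi_0|$, give $\phi$. ∎

### A.3 Imitating a posterior

*Proof of Lemma 3.2.* We first bound the set of seeds that must be avoided. Split the top arms into $2r$ groups of 96, and let $Y_k$ count the arms of group $k$ in the mask. The polynomial $\prod_k(1-Y_k/(96\mu_i))^2$ is nonnegative, has degree at most $4r$, and equals 1 when the mask has no top arm. Its mean under $\mathbb E_i$ is

$$
\Big(\frac{1-\mu_i}{96\mu_i}\Big)^{2r}\le2^{-10r}.
$$

Hence $|\Xi_0\setminus\Xi|\le2^{-10r}|\Xi_0|$.

Let $B_1$ contain the seeds $\xi\in\Xi$ with $\rho(u,\xi)<\nu_s(u,\xi)/2$ for some $u\in\{s,-s\}$. By (2), each contributes at least $p/(8|\Xi_0|)$ to $\|\rho-\nu_s\|_1$. Thus $|B_1|\le|\Xi_0|/(mp)=2^{-10r}|\Xi_0|$.

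Apply Lemma 3.1 with $B=B_1\cup(\Xi_0\setminus\Xi)$, and define

$$
\rho'(j,\sigma)=\rho(j,\sigma)-\beta\sigma s_j,\qquad\rho'(\pm s,\xi)=\rho(\pm s,\xi)\pm\frac{\beta\phi(\xi)}{|\Xi_0|}.
$$

On all other states, let $\rho'=\rho$. The total sparse mass and the total dense mass are unchanged.

*Nonnegativity.* For $\xi\notin B$, we have $\rho(\pm s,\xi)\ge p/(8|\Xi_0|)$. Since $\beta\le1/(4m)$, the correction is at most $2^{7r}/(4m|\Xi_0|)$, which is smaller. On sparse states, $\rho'=2\beta+(\rho-\nu_s)$ and $\nu_0=2\beta Z\ge1/(4m)$. As $3/4\le Z\le1$, this gives $0\le\rho'\le2\nu_0$ there.

*Equal expectations.* For $\psi$ of arity $r$, let $h(W)=\psi(v(s,W))-\psi(v(-s,W))$. Each coordinate of $v(\pm s,W)$ depends on at most one membership bit, so $h$ has degree at most $r$. It vanishes on the empty set and on each singleton consisting of a top arm. Lemma 3.1 therefore gives

$$
\mathbb E_{\rho'}\psi-\mathbb E_\rho\psi=\beta\Big[-\sum_{j\in[m]}h(\{j\})+\frac1{|\Xi_0|}\sum_\xi\phi(\xi)h(W_\xi)\Big]=0.
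$$

*Divergence.* On sparse states,

$$
\rho'\log(\rho'/\nu_0)\le\rho'(\rho'-\nu_0)/\nu_0\le2|\rho'-\nu_0|.
$$

The sum of $|\rho'-\nu_0|$ over these states is at most $1/(8m)+4m\beta(1-Z)\le p$, so they contribute at most $2p$. The dense states have total mass at most $p/(2Z)+1/(8m)\le p$, so by (5) they contribute at most $pL$. The total is at most $2pL$. ∎

### A.4 Hiding the true function

*Proof of Lemma 3.3.* We regard $\Lambda$ as a function on $\Omega^n$. It is a sum of one term per context.

**Step 1: one event for all queries.** Encode each state by its indicator vector. Every set $\{\Lambda\le\lambda\}$ is then cut out by a half-space in dimension $d=n|\Omega|$, and $d\le N^{0.01}$ by (4). There are at most $2^{d^2+1}$ threshold functions on $\{0,1\}^d$. The draws $g_i$ all miss a given set of $P$-measure at least $N^{-1/2}$ with probability at most $e^{-N_0/\sqrt N}$. By a union bound, with probability at least $0.99$ they hit every set $\{\Lambda\le\lambda\}$ of at least this measure. Assume this event.

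**Step 2: an imitating product law.** Let $q=2K^{-3}\log N$, and let $E$ be the event in the lemma. Suppose that $\nu(E)>e^{-q}$. Let $\rho_x$ be the marginals of $\nu(\cdot\mid E)$, and put

$$
\lambda=\mathbb E_\nu[\Lambda\mid E]<\min_{i\le N_0}\Lambda(g_i).
$$

Since $\nu$ is a product law, $\sum_x\mathrm{KL}(\rho_x\|\nu_x)\le\log(1/\nu(E))\le q$. By Pinsker's inequality, at most $128m^2q\le32K^2q$ contexts have $\|\rho_x-\nu_x\|_1>1/(8m)$.

At every other context whose factor has the form $\nu_s$, take $\rho'_x$ from Lemma 3.2. Elsewhere, take $\rho'_x=\rho_x$. The product law $\rho'=\bigotimes_x\rho'_x$ satisfies $\mathbb E_{\rho'}\Lambda=\lambda$. By (4), (5) and the choice of $T_0$,

$$
\kappa:=\sum_x\mathrm{KL}(\rho'_x\|\nu_0)\le q+2pLT_0+L(32K^2q+50pT_0)\le0.03\log N.
$$

**Step 3: change of measure.** Write $\Lambda=\Lambda_{\min}+\sum_xd_x(\omega_x)$, where each $d_x$ has minimum 0 on $\Omega$. Let

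$$
A=\{(1-1/n)(\Lambda-\Lambda_{\min})\le\lambda-\Lambda_{\min}\}.
$$

Markov's inequality gives $\rho'(A)\ge1/n$. (If $\lambda=\Lambda_{\min}$, then $\rho'(A)=1$.)

Put $\eta=1/L$. For $0\le z\le e^L$,

$$
z^{1+\eta}-1-(1+\eta)(z-1)\le6\eta\,(z\log z-z+1).
$$

Indeed, both sides and their derivatives vanish at $z=1$, and the second derivatives satisfy $\eta(1+\eta)z^{\eta-1}\le2e\eta/z\le6\eta/z$.

Apply this to $z=\rho'_x/\nu_0$, take the mean under $\nu_0$, and multiply over $x$. This gives $\mathbb E_P[(d\rho'/dP)^{1+\eta}]\le e^{6\eta\kappa}$. Hölder's inequality now yields

$$
P(A)\ge\rho'(A)^{L+1}e^{-6\kappa}\ge n^{-(L+1)}e^{-6\kappa}.
$$

**Step 4: resampling one context.** Draw an assignment from $P$, choose a uniform context, and redraw its state from $\nu_0$. The result still has law $P$. With probability at least $e^{-L}/n$, this operation replaces the largest term $d_x$ by 0. If the original assignment was in $A$, the new one then has $\Lambda\le\lambda$. Hence, by (4),

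$$
P(\Lambda\le\lambda)\ge e^{-L}n^{-(L+2)}e^{-6\kappa}\ge N^{-0.19}.
$$

By Step 1, some $g_i$ has $\Lambda(g_i)\le\lambda$. This contradicts the choice of $\lambda$. ∎

### A.5 The regret lower bound

*Proof of Theorem 3.1.* Round $r$ up to a power of two. This at most doubles it, so the gap $1/(4D)$ is at least the one claimed.

Draw $g_1,\dots,g_N$ and $f^*$ independently from $P$, and draw $J$ uniformly from $[N]$. The class $\mathcal F$ is the list $(g_i)$ with $g_J$ replaced by $f^*$.

We compare the real run with an *ideal run* that uses the same contexts, rewards and internal randomness, but answers calls from the unmodified list $(g_i)$. Both are run for $T'=\min\{T,T_0\}$ rounds. Each of the following events has probability at most $0.01$.

1. The conclusion of Lemma 3.3 fails.
2. Two of the $N+1$ functions have greedy policies that differ on at most $n/4$ contexts. Each arm is optimal with $\nu_0$-probability at most $1/2$, so Hoeffding's inequality bounds this probability by $(N+1)^2e^{-n/8}$. By (4), $n\ge100\log N$.
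3. We have $J\le N_0$.
4. A context repeats. This has probability at most $T_0^2/n$.
5. More than $50pT_0$ rounds reveal their state. The expected number is at most $pT_0/2$.
6. A call in the ideal run returns index $J$. That run is independent of $J$, so this has probability at most $N^{1/K^3-1}$.
7. Event 1 does not occur, and some ideal query made before event 4 or 5 occurs has $\Lambda(f^*)<\min_{i\le N_0}\Lambda(g_i)$.

To bound event 7, condition on $(g_i)$, the internal randomness and the history at the time of a query. Ideal answers carry no further information about $f^*$, so the posterior of its states is an admissible product law. Lemma 3.3 and a union bound over the calls give probability at most $N^{-1/K^3}\le e^{-K}$.

Suppose that none of these events occurs. Then, by induction on the calls, the two runs coincide. Indeed, for each query some $g_i$ with $i\le N_0<J$ does at least as well as $f^*$, so the real oracle does not return $J$. The ideal oracle does not return $J$ either. Both therefore return the lowest-indexed minimizer among the other indices. Requests to read a function also agree, since none asks for $J$.

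In the ideal run, the action at a new context is independent of that context's state. With probability at least $(1-p)/2\ge1/4$, the state is sparse and the action is suboptimal, which costs at least $1/32$. So in each round, with probability at least $0.99/4-0.07>0.17$, none of the seven events occurs and the real run loses at least $1/32$.

By averaging, some instance outside event 2 has expected regret at least $T'/200$. Its $N$ functions are distinct. It also has $\mathcal F_\epsilon=\{f^*\}$ for $\epsilon\le1/4$, so $\theta^{pol}\le4$. Finally, $T_0\ge2^{-Cr}K\log N/\log K$ for large $C$. ∎

### A.6 Losses that single out the best arm

*Proof of Lemma 3.4.* For the first family, let

$$
Z_a(v)=\prod_{i=1}^{\lfloor1/\Delta\rfloor}\Big(1-\big|\{b:\lfloor v_b/\Delta\rfloor=\lfloor v_a/\Delta\rfloor+i\}\big|\Big).
$$

For the best arm, every count is 0. If $v$ has gap at least $\Delta$, the best arm is alone at the highest level, so every other arm has a count equal to 1. Each factor is a sum of terms involving $v_a$ and at most one other coordinate. This gives the stated arity for $Z_a^2$.

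For the second family, order the arms uniformly at random. Let $I=\lceil\log_2K\rceil$, and let $U_i$ contain the first $\min\{2^i,K\}$ arms. Let $n_i(a)$ count the arms of $U_i$ that beat $a$ under $v$, with ties broken by index. Put $k=\lceil\log_2(2IT^2)\rceil$ and

$$
Z_a(v)=\prod_{i=0}^I\prod_{j=1}^k\big(1-n_i(a)/j\big).
$$

The best arm has $Z_a=1$, and $Z_a^2$ has arity $2k(I+1)+1$.

For any other arm $a$, let $i$ be the first index with $n_i(a)>0$. Then $Z_a=0$ unless $n_i(a)>k$. In that case $i\ge1$, and the best $k$ arms of $U_i$ all lie outside $U_{i-1}$. This last event does not depend on $a$. Given $U_i$, the set $U_{i-1}$ is a uniform subset of at least half its size, so the event has probability at most $2^{-k}$. A union bound over $i$ completes the proof. ∎

### A.7 The regret upper bounds

*Proof of Theorem 3.2.* Steps 1, 2 and 4 of the algorithm each make at most $T$ calls in total. For its step 4, this is because $M\le\tau$.

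In the gap version, (3) always holds. In the minimax version, queries involve only $x_1,\dots,x_T$, so (3) holds for all of them with probability at least $1-1/T$.

For an average $\bar X$ of $\tau$ i.i.d. copies of $X\in[0,1]$, each of the bounds

$$
\mathbb EX\le2\bar X+2u/\tau,\qquad\bar X\le2\mathbb EX+u/\tau\tag{6}
$$

fails with probability at most $e^{-u}$. They follow from $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. Below we use five concentration events per epoch, each failing with conditional probability at most $Ne^{-\ell}$. All failures together contribute $O(1)$ to the expected regret.

Let $R(\pi)$ be the expected one-round regret of $\pi$. We show by induction that each epoch begins with

$$
R(\pi_f)\le\hat V(\pi^*)-\hat V(\pi_f)+\epsilon\qquad\text{for all }f\in\mathcal F.\tag{7}
$$

This is trivial for $\epsilon=1$. Put $\zeta=M\ell/\tau\le\epsilon/100$.

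**Step 1: the region $U$.** By (3) and (7), $R(\hat\pi)\le\epsilon$. We claim that $\hat\pi=\pi^*$ outside $U$ and that $\mathbb P(U)\le w$. Only the gap version needs an argument.

By (7), every $\pi_f$ has $\hat V(\pi_f)\le\hat V(\pi^*)+\epsilon$. If $\pi^*(x)\ne\hat\pi(x)$, then $\pi^*$ receives the bonus $2\epsilon$, and (3) forces $\pi_x$ to receive it too. Thus $x\in U$.

Also, (3) and (7) give $R(\pi_x)\le3\epsilon$ for every $x$. By the gap assumption, both $\pi_x$ and $\hat\pi$ come from $\mathcal F_{3\epsilon/\Delta}$. At each $x\in U$, one of them disagrees with $\pi^*$. Since $3\epsilon/\Delta\ge\epsilon_0$, we obtain $\mathbb P(U)\le3\theta\epsilon/\Delta$.

**Step 2: the cover.** Fix $(x,G)$ with $x\in U$. Consider the indices $j$ for which the denominator of $b_j(\pi_j)$ is at most $k$. Each conflicts with at most $k-1$ earlier indices. They can therefore be greedily colored with $k$ colors so that each color gives distinct, nonadjacent arms. Hence there are at most $k\alpha(G)$ such indices.

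The $i$-th smallest denominator is thus at least $i/\alpha(G)$. Since $M\le T$ whenever the cover is computed,

$$
\frac1M\sum_jb_j(\pi_j)\le\mathbf 1\{x\in U\}\min\{1,H\alpha(G)/M\}.
$$

By (6) and the independence of $x$ and $G$, the empirical mean of the right side is at most $2H\bar\alpha w/M+\ell/\tau\le0.03\epsilon$.

Let $b^*=b_{M+1}(\pi^*)$, which is at most every $b_j(\pi^*)$. Apply (3) and (7) to each $\pi_j$ and average:

$$
\frac1M\sum_jR(\pi_j)+24\hat{\mathbb E}b^*\le\epsilon+24(0.03\epsilon)\le2\epsilon.\tag{8}
$$

Now apply (6) with $u=M\ell$ to all $N^M$ possible sequences $(\pi_j)$. This gives $\mathbb Eb^*\le\epsilon/6+2\zeta\le0.19\epsilon$.

**Step 3: the new estimate.** Let $\gamma=1/M$ and $V_U(\pi)=\mathbb E[\mathbf 1\{x\in U\}f^*(x,\pi(x))]$. Let $X(\pi)$ be the first term of the estimator in step 5 of the algorithm.

For $y\in[0,1]$ and $q>0$, we have $\gamma y/(q+\gamma)\le\log(1+\gamma y/q)$. Hence $\mathbb Ee^{\gamma X(\pi)}\le e^{\gamma V_U(\pi)}$. A Chernoff bound and a union bound give

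$$
\bar X(\pi_f)\le V_U(\pi_f)+\zeta\qquad\text{for all }f.
$$

Next, $b^*=\mathbf 1\{x\in U\}\,\gamma/(\gamma+q(\pi^*(x)))$. It follows that $\mathbb EX(\pi^*)\ge V_U(\pi^*)-\mathbb Eb^*$ and $\gamma\mathbb E[X(\pi^*)^2]\le\mathbb Eb^*$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, a Chernoff bound gives

$$
\bar X(\pi^*)\ge V_U(\pi^*)-\tfrac32\mathbb Eb^*-\zeta.
$$

The penalty subtracted in the estimator is zero for $\pi^*$. By (6), its average is at least $\mathbb P(x\notin U,\pi_f(x)\ne\pi^*(x))-2\zeta$ for every $f$. This probability bounds the regret of $\pi_f$ outside $U$.

Adding the three bounds shows that the new $\hat V$ satisfies (7) with error $\frac32\mathbb Eb^*+4\zeta\le\epsilon/2$. This completes the induction.

**Step 4: summing over epochs.** By Step 1 and (8), each round of an epoch has expected regret at most $2\epsilon$.

In the gap version, an epoch costs at most $4\tau\epsilon=O(H\theta\bar\alpha\ell/\Delta)$. There are $O(H)$ epochs because $\tau\ge1/\epsilon$. The final commitment to $\hat\pi$ costs at most $\epsilon_0\Delta T$.

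In the minimax version, $\tau=\Theta(H\bar\alpha\ell/\epsilon^2)$. Round $t$ therefore belongs to an epoch with $\epsilon=O(\sqrt{H\bar\alpha\ell/t})$. Summing over $t\le T$ gives $O(\sqrt{\bar\alpha T\ell H})$. ∎
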